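\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\ty}{\tilde{y}}
\newcommand{\dw}{\,d\bar{\omega}}

\title{Sparse Regression for Gaussian Time Series\\ at a Polylogarithmic Cost in Persistence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sparse regression in which every regressor, as well as the error, has its own unknown pattern of autocorrelation. The regressors form a stationary Gaussian process whose coherence matrix is well conditioned at each frequency, and the errors form an independent stationary Gaussian process. No smoothness, mixing rate or lower bound is imposed on the individual spectral densities. We first give a design in this class for which no rotation of the data restores the restricted eigenvalue condition, and on which $\ell_1$-regularized generalized least squares (GLS) is inconsistent with three non-zero coefficients. We then construct an estimator, computable in $\mathcal{O}(np\log n)$ operations, that works throughout the class. Let $s$ be the sparsity and let $K$ bound the variances and coefficients. Once $n$ exceeds a multiple of $s\log^5(npK)$, a logarithmic, finite-resolution form of the GLS prediction error is $\mathcal{O}(s\log^5(npK)/n)$. This is minimax optimal over the class up to logarithmic factors. For autoregressive series of fixed order, it gives the white-noise $\ell_2$ rate, up to logarithms, even when roots lie polynomially close to the unit circle at unknown frequencies. If such regressors are mutually independent, the signs are recovered exactly once the non-zero coefficients exceed $n^{-1/2}$ by a polylogarithmic factor.
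\end{abstract}

\noindent\textbf{Keywords:} High-Dimensional, Time Series, Generalized Least Squares, Persistence, Restricted Eigenvalues

\section{Introduction}

Consider the regression model
\begin{equation}
y_t=x_t^\top\beta+e_t,\qquad t=1,\ldots,n,\label{eq:model}
\end{equation}
or $y=X\beta+e$, where $\beta\in\mathbb{R}^p$ has at most $s$ non-zero entries and $p$ may be far larger than $n$. If the errors are autocorrelated, a natural estimator is the GLS-LASSO,
\begin{equation}
\tilde\beta=\arg\min_{b\in\mathbb{R}^p}\Big[\frac{1}{2n}\|R(y-Xb)\|_2^2+\lambda\|b\|_1\Big],\label{eq:gls}
\end{equation}
in which the rotation $R$ whitens the errors. Its feasible version estimates $R$ from first-stage residuals.

The rotation also acts on the design, and can damage it \cite{jia}. Nobari and Gibberd \cite{ng} examine this effect when the rows of $X$ are independent and the errors are autoregressive. They show that $RX$ retains a \emph{restricted eigenvalue} (RE) condition. Their bound for the feasible estimator requires a sample size of order $v^2s^2\log p$, where $v^2$ is the ratio of the error variance to the innovation variance. Chronopoulos et al.\ \cite{cck} study the same procedure with an RE condition on the rotated design taken as an assumption.

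In the applications that motivate GLS, the regressors are time series too. Some may be close to white noise, some close to random walks, and others dominated by cycles of unknown period. A filter that suits one series then does not suit the next. General guarantees for the LASSO in this setting depend polynomially on the range of the spectral density \cite{bm}, or on mixing rates \cite{wlt}, and they become uninformative under strong persistence. Recent work establishes universality for linearly dependent covariates \cite{mp}, and treats unit-root and cointegrated regressors \cite{ms,clms}, where the persistence is located at frequency zero.

This paper asks whether persistence of unknown form makes sparse regression harder, or only defeats estimators such as (\ref{eq:gls}). We work with stationary Gaussian series, with errors independent of the regressors, and with regressors that are not close to collinear at any one frequency. Within this class we prove two things.

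The first is that rotation followed by an $\ell_1$ penalty can fail outright. We exhibit mutually independent ARMA(2,2) regressors for which every rotation, even one chosen after seeing $y$, has a vanishing restricted eigenvalue. On this design (\ref{eq:gls}) is inconsistent at $s=3$.

The second, which is our main result, is that persistence nevertheless costs only logarithmic factors. Let $K$ bound the variances and coefficients, and put $L=\log(npK)$. We give a nearly linear-time estimator that is told neither the spectra nor $s$. If $n=\Omega(sL^5)$, then with high probability
\begin{equation}
\frac1{2\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{(\hat\beta-\beta)^\top F(\omega)(\hat\beta-\beta)}{f^*(\omega)}\Big)d\omega=\mathcal{O}\Big(\frac{sL^5}{n}\Big).\label{eq:intro}
\end{equation}
Here $F$ is the spectral density of the regressors, and $f^*$ is $1/K$ plus the local maximum of the error spectrum over a band of width $\mathcal{O}(L/n)$. The sample size is linear in $s$, and persistence enters only through $\log K$. To our knowledge, no polynomial-time estimator was previously known to have these properties. For weakly dependent series the earlier bounds remain sharper by logarithmic factors.

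The estimator whitens the current \emph{residual}, whose spectrum contains the peaks of exactly those regressors whose coefficients are still wrong. Refitting the weights to residuals goes back to Cochrane and Orcutt \cite{co}, and frequency-domain GLS to Hannan \cite{hannan}. Our objective is the population form of the log-periodogram average of Davis and Jones \cite{dj}. We control sparsity as in forward-backward selection \cite{zhang}. The steps are computed from ratios of regressors to residuals, and related ratios were used with heavy-tailed designs in \cite{lz}. The new ingredient is a function of these ratios whose mean gives a coordinatewise bound on the objective, although no spectrum is ever estimated.

The closest algorithmic work concerns other kinds of ill-conditioning. Kelner et al.\ \cite{kllst} recover sparse vectors when some reweighting of the rows has the restricted isometry property, which fails in our example. Limits of preconditioning under cross-sectional dependence are established in \cite{kkmr}. Compton and Schramm \cite{cs} treat unknown noise variances with a well-conditioned, identically distributed design.

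Section \ref{sec:lasso} sets out the framework and the negative result. Section \ref{sec:est} constructs the estimator and states the main bound. Section \ref{sec:cons} derives consequences for estimation error and sign recovery, and Section \ref{sec:disc} discusses limitations. The proofs are in the Appendix.

\subsection*{Notation}

We write $\|b\|_0$ for the number of non-zero entries of $b$, and $\Sp=\supp(\beta)$, with $|\Sp|\le s$ and $s\ge1$. The vector $b_{\mathcal A}$ agrees with $b$ on $\mathcal A$ and is zero elsewhere, and $X_j$ is the $j$th column of $X$. Frequencies live on the circle $(-\pi,\pi]$, and $d\bar\omega=d\omega/2\pi$. Spectral densities are normalized so that $\mathrm{Var}[e_t]=\int f\dw$. The Fourier frequencies are the $n$ multiples of $2\pi/n$. The order $\preceq$ is that of Hermitian matrices, and $\mathcal{CN}(0,A)$ is the circularly symmetric complex Gaussian law with covariance $A$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the number $\kappa$ below and may change between occurrences.

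\section{The LASSO with Dependent Regressors}\label{sec:lasso}

\subsection{Framework and Error Measure}

\begin{assumption}[Gaussian Series with Bounded Coherence]\label{ass}
The processes $(x_t)$ and $(e_t)$ are independent of each other, zero-mean, stationary and Gaussian, with spectral densities $F(\omega)\in\mathbb{C}^{p\times p}$ and $f(\omega)$. There are known numbers $\kappa,K\ge1$ such that
\begin{equation}
\kappa^{-1}\diag F(\omega)\preceq F(\omega)\preceq\kappa\diag F(\omega)\quad\text{for almost every }\omega,\label{eq:coh}
\end{equation}
and $\max_j\mathrm{Var}[x_{tj}]$, $\mathrm{Var}[e_t]$ and $\|\beta\|_\infty$ are at most $K$.
\end{assumption}

Condition (\ref{eq:coh}) restricts dependence across regressors, and places no restriction on any single spectrum $F_{jj}$. It holds with $\kappa=1$ for independent regressors, and it is preserved when each regressor is passed through its own filter. The spectra and $K$ may change with $n$. Throughout we put
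\[
N=npK,\qquad L=\log N,\qquad B=\lceil6L\rceil,\qquad w=9/\lfloor n/B\rfloor,
\]
so that the bandwidth $w$ is of order $L/n$. For $\Delta=\beta-b$, the error of $b$ is measured by
\begin{equation}
\mathcal{E}(b)=\int\log\Big(1+\frac{\Delta^\top F(\omega)\Delta}{f^*(\omega)}\Big)\dw,\qquad
f^*(\omega)=\frac1K+\operatorname*{ess\,sup}_{|\omega'-\omega|\le2w}f(\omega').\label{eq:loss}
\end{equation}
To interpret (\ref{eq:loss}), replace $f^*$ by $f$. By the Kolmogorov--Szeg\H{o} formula \cite{bd}, it becomes the log-ratio of the innovation variances of the residual $y_t-x_t^\top b$ and of $e_t$. To first order it equals $\int(\Delta^\top F\Delta/f)\dw$, which is the spectral form of the GLS prediction error $n^{-1}\|RX\Delta\|_2^2$. Using $f^*$ ignores troughs of the error spectrum that are narrower than about $L/n$ or deeper than $1/K$.

\subsection{The Stochastic Cycle Example}

Let $n$ be even and $p=3n/2$. Divide the regressors into consecutive triples, and give triple $g$ the frequency $\vartheta_g=(2g-1)\pi/n$. For $j$ in triple $g$, let
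\begin{equation}
x_{tj}=n^{14}\big(\alpha_{tj}\cos\vartheta_gt+\alpha'_{tj}\sin\vartheta_gt\big)+\xi_{tj}.\label{eq:cycle}
\end{equation}
Here $\alpha_{\cdot j}$ and $\alpha'_{\cdot j}$ are stationary Gaussian AR(1) processes with unit variance and coefficient $1-n^{-28}$, $\xi_{\cdot j}$ is standard Gaussian white noise, and all of these are independent. Each regressor is a stationary ARMA(2,2) process with $F_{jj}\ge1$. The design satisfies Assumption \ref{ass} with $\kappa=1$ and $K=2n^{28}$, so that $L=\mathcal{O}(\log n)$.

Given positive weights $\lambda_1,\ldots,\lambda_p$, call $b$ a \emph{LASSO solution} if it minimizes $\mathcal{L}(Xb)+\sum_j\lambda_j|b_j|$ for some function $\mathcal{L}:\mathbb{R}^n\to\mathbb{R}$. With equal weights, this covers (\ref{eq:gls}) for every $R$ and every $\lambda>0$, however they depend on the data.

\begin{proposition}[No Rotation Suffices]\label{prop:neg}
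For the design (\ref{eq:cycle}), the following statements hold simultaneously with probability $1-\mathcal{O}(1/n)$.
\begin{enumerate}
\item[(a)] For every non-zero matrix $R$ with $n$ columns, there is a vector $v$ with $\|v\|_0=3$ and
$\|RXv\|_2^2<n^{-12}\sum_jv_j^2\|RX_j\|_2^2$.
\item[(b)] For every choice of weights, there is a $\beta\in\{0,\pm1\}^p$ with $\|\beta\|_0=2$ such that $\|b-\beta\|_\infty\ge1$ for every LASSO solution $b$.
\item[(c)] If the weights are within a factor $n^4$ of one another, the conclusion of (b) holds for at least four of the eight vectors $\beta=(\pm1,\pm1,\pm1,0,\ldots,0)^\top$. This applies to equal weights and to $\lambda_j=\|X_j\|_2$.
\end{enumerate}
\end{proposition}

By part (a), the RE condition fails after every rotation, even if the rotated columns are then standardized. In part (b) the vector $\beta$ may depend on $X$. Part (c) removes this dependence: for each $n$ there is a fixed three-sparse $\beta$ at which the LASSO, the GLS-LASSO and its feasible version all have error at least one, with probability at least $1/2-\mathcal{O}(1/n)$. This holds whatever the errors are.

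\section{Regularized Residual Whitening}\label{sec:est}

\subsection{Rotation to the Frequency Domain}

Let $h_1,\ldots,h_n$ be the $B$-fold convolution of the uniform distribution on $\lfloor n/B\rfloor$ consecutive integers, padded with zeros and scaled so that $\|h\|_2=1$. Put
\[
W(\omega)=\sum_th_t\exp(i\omega t),\qquad \mathcal{W}(\omega)=|W(\omega)|^2\one\{|\omega|<w\},\qquad \epsilon_0=N^{-3}.
\]
At a Fourier frequency $\theta$, the rotated data are
\[
\tx_\theta=\sum_th_tx_t\exp(-i\theta t)+\epsilon_0g_\theta,\qquad
\ty_\theta=\sum_th_ty_t\exp(-i\theta t)+K^{-1/2}g'_\theta,
\]
where $g_\theta\sim\mathcal{CN}(0,I_p)$ and $g'_\theta\sim\mathcal{CN}(0,1)$ are simulated independently. The taper makes leakage between distant frequencies very small, and the simulated noise masks what remains. Define
\[
F_\theta=\epsilon_0^2I_p+\int\mathcal{W}(\omega-\theta)F(\omega)\dw,\qquad
f_\theta=K^{-1}+\int\mathcal{W}(\omega-\theta)f(\omega)\dw.
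\]
Each $F_\theta$ inherits (\ref{eq:coh}). In the three lemmas of this section we impose Assumption \ref{ass} and take $n\ge CL^5$.

\begin{lemma}[Independent Rows]\label{lem:rows}
Let $\I\subset[w,\pi-w]$ be a set of Fourier frequencies at mutual distance at least $2w$. The law of $(\tx_\theta,\ty_\theta)_{\theta\in\I}$ is within total variation distance $1/N$ of that given by
\begin{equation}
\ty_\theta=\tx_\theta^\top\beta+\varepsilon_\theta,\qquad\tx_\theta\sim\mathcal{CN}(0,F_\theta),\qquad\varepsilon_\theta\sim\mathcal{CN}(0,f_\theta),\label{eq:ideal}
\end{equation}
with all the $\tx_\theta$ and $\varepsilon_\theta$ independent.
\end{lemma}

We compute under (\ref{eq:ideal}) for the rest of this section.

\subsection{The Infeasible Step}

For a fixed $b$ and $\Delta=\beta-b$, the residual $r_\theta=\ty_\theta-\tx_\theta^\top b$ has variance
\[
M_\theta(b)=f_\theta+\Delta^\top F_\theta\Delta.
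\]
We aim to decrease $\sum_\theta\log M_\theta(b)$. This function is not convex. Replacing the logarithm by its tangent gives a least squares criterion with weights $1/M_\theta(b)$, that is, GLS with respect to the residual spectrum. The following bound lets us update all coordinates at once. Put
\[
\mu_{\theta j}=\frac{\E[\tx_{\theta j}\bar r_\theta]}{M_\theta(b)},\qquad d_{\theta j}=\frac{\E|\tx_{\theta j}|^2}{M_\theta(b)},
\]
so that $|\mu_{\theta j}|^2\le d_{\theta j}$. For a step $\tau\in\mathbb{R}$, let
\[
V_{\theta j}(\tau)=-2\tau\re\mu_{\theta j}\,\one\{\tau^2d_{\theta j}\le1\},\qquad H_{\theta j}(\tau)=\log(1+\tau^2d_{\theta j}).
\]

\begin{lemma}[Separable Bound]\label{lem:sep}
For all $b,\tau\in\mathbb{R}^p$,
\[
\log\frac{M_\theta(b+\tau)}{M_\theta(b)}\le\sum_{j=1}^p\big\{V_{\theta j}(\tau_j)+9\kappa H_{\theta j}(\tau_j)\big\}.
\]
\end{lemma}

\subsection{The Feasible Estimator}

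We have one observation per frequency and no smoothness, so $M_\theta(b)$ cannot be estimated consistently. However, the law of the ratio $\tx_{\theta j}/r_\theta$ depends only on $\mu_{\theta j}$ and $d_{\theta j}$. It is rotationally symmetric about $\mu_{\theta j}$, so harmonic functions of the ratio obey the mean value property. This suggests the functions
\[
\psi(z)=\re z\,\one\{|z|\le1\},\qquad
\chi(z)=\begin{cases}\re(z^2),&|z|\le1,\\ 12\kappa^2\min\{1+\log|z|,\,3L\},&|z|>1,\end{cases}
\]
and their combination $U=-2\psi+36\kappa\chi$. The harmonic term $\re(z^2)$ takes the place of $|z|^2$, whose mean would be inflated by the heavy tail of the ratio.

\begin{lemma}[Ratio Statistic]\label{lem:ratio}
Let $\|b\|_\infty\le K$, $|\tau|\le2K$ and $z=\tau\tx_{\theta j}/r_\theta$. Then
\[
V_{\theta j}(\tau)+12\kappa H_{\theta j}(\tau)\le\E U(z)\le-2\tau\re\mu_{\theta j}+C\tau^2d_{\theta j}.
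\]
Moreover, $|U(z)|\le CL$ and $\E U(z)^2\le CL\,H_{\theta j}(\tau)+C/n$.
\end{lemma}

The estimator uses a small constant $\eta$, a rate $\delta=c_0/(4L)$, and penalties $\lambda_0=C_0L^2$ and $\lambda=4\lambda_0/c_0$. The constants $\eta,c_0,C_0$ depend only on $\kappa$ and are fixed in Section \ref{app:main}. Put
\[
T=1+\lceil\delta^{-1}\log n\rceil,\qquad\rho_k=\tfrac{\delta}{2}(1-\delta)^{T-k},\qquad
\mathcal{T}=\big\{\pm\epsilon_0\lfloor(1+\eta)^l\rfloor:l=0,1,\ldots\big\}\cap[-2K,2K].
\]
Given $b$, a step $\tau$ is \emph{admissible} for coordinate $j$ if $\tau\in\mathcal{T}\cup\{0,-b_j\}$ and $|b_j+\tau|\le K$. The procedure has three parts.

\begin{enumerate}
\item \emph{Choose separated frequencies.} Divide the Fourier frequencies in $[w,\pi-w]$ into consecutive cells of $J=\lceil wn/\pi\rceil$ points, discarding a remainder of fewer than $J$. Let $\Theta$ be the union of the cells. Draw one point uniformly from each cell. Toss a fair coin for each cell, and one more after the last. Keep a point if its own coin shows heads and the next shows tails. Call the set of kept points $\I_1$, and set $b^1=0$.
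\item \emph{Update on fresh frequencies.} For $k=1,\ldots,T$, put each element of $\I_k$ in a batch $\mathcal{B}_k$ independently with probability $\rho_k$, and let $\I_{k+1}=\I_k\setminus\mathcal{B}_k$. With the residuals $r_\theta$ of $b^k$, define $Q_j(\tau)=\sum_{\theta\in\mathcal{B}_k}U(\tau\tx_{\theta j}/r_\theta)$. For each $j$, let $\hat\tau_j$ minimize
\begin{equation}
Q_j(\tau)+\lambda_0\one\{\tau\ne0\}+\lambda\one\{b^k_j+\tau\ne0\}\label{eq:obj}
\end{equation}
over admissible steps, preferring $\tau=0$ in a tie. Set $b^{k+1}=b^k+\hat\tau$.
\item \emph{Return} $\hat\beta=b^{T+1}$.
\end{enumerate}

\begin{proposition}[Main Error Bound]\label{prop:main}
Under Assumption \ref{ass}, there is a constant $C$, depending only on $\kappa$, such that if $n\ge CsL^5$ then
\[
\mathcal{E}(\hat\beta)\le C\,\frac{sL^5}{n}\qquad\text{and}\qquad\|\hat\beta\|_0\le CsL,
\]
with probability at least $1-3/N$. The estimator uses only the data, $\kappa$, $K$ and its own random numbers. It takes at most $Cnp\log n$ real arithmetic operations, counting elementary functions and random draws as single operations.
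\end{proposition}

The class contains the case $F=I_p$, $f=1$. There the minimax squared $\ell_2$ error is of order $s\log(p/s)/n$ when $p\ge2s$ \cite{verzelen}. The bound therefore cannot be improved over the class by more than logarithmic factors.

\section{Estimation Error and Sign Recovery}\label{sec:cons}

\subsection{Estimation Error}

Suppose that the regressors have a spectral floor $\underline F>0$, and let $\sigma^2$ bound the \emph{median} noise level relative to it:
\begin{equation}
F_{jj}(\omega)\ge\underline F\ \text{ for all }j,\omega,\qquad f^*(\omega)\le\sigma^2\underline F\ \text{ on at least half of the circle}.\label{eq:median}
\end{equation}
Neither $\underline F$ nor $\sigma$ needs to be known.

\begin{corollary}[$\ell_2$ Error]\label{cor:l2}
Under Assumption \ref{ass} and (\ref{eq:median}), if $n\ge CsL^5$ then
$\|\hat\beta-\beta\|_2^2\le C\sigma^2sL^5/n$ with probability at least $1-3/N$.

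In particular, let each regressor be a causal stationary AR($q$) process with its own coefficients. Let the innovation vectors be independent $\mathcal N(0,\Sigma)$, where $\Sigma$ has unit diagonal and eigenvalues in $[\kappa^{-1},\kappa]$. Let the errors be an independent causal stationary Gaussian AR($q$) process with innovation variance $\sigma_u^2\ge1/K$. If the variances and $\|\beta\|_\infty$ are at most $K$, then the conclusion holds with $\sigma=\sigma_u$ and with constants depending only on $\kappa$ and $q$.
\end{corollary}

If all inverse roots have modulus at most $1-n^{-r}$, each variance is at most $n^{2rq}$ times the innovation variance. Thus $L=\mathcal{O}(\log np)$ for fixed $r$, $q$ and $\sigma_u$ and polynomially bounded coefficients. The corollary also covers the design (\ref{eq:cycle}). With standard white-noise errors, the squared error there is $\mathcal{O}(s\log^5n/n)$ for all $s\le cn/\log^5n$, whereas (\ref{eq:gls}) already fails at $s=3$.

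Proposition \ref{prop:main} needs no spectral floor, so it can be applied to over-differenced series. This lets us include exact unit roots without knowing which series have them.

\begin{corollary}[Mixed Roots]\label{cor:mixed}
Let $x_{tj}=\phi_jx_{t-1,j}+\xi_{tj}$ and $e_t=\phi_0e_{t-1}+u_t$, with unknown $\phi_0,\ldots,\phi_p\in[0,1]$ and with innovations as in Corollary \ref{cor:l2}, where $\sigma_u=1$. Series with a coefficient below one are taken to be stationary. Assume $\|\beta\|_\infty\le n^2$, and apply the estimator with $K=n^2$ to $n$ first differences of the data. If $\epsilon_n:=sL^5/n\le c$, then with probability at least $1-3/N$,
\[
\|\hat\beta-\beta\|_2\le C\sqrt{\epsilon_n}.
\]
If also $\phi_0\le1/2$, then on the same event $\|(\hat\beta-\beta)_{\mathcal P}\|_2\le C\epsilon_n$, where $\mathcal P=\{j\ge1:\phi_j\ge1-\epsilon_n\}$.
\end{corollary}

The first bound includes the spurious regression setting, in which the regressors and errors are all random walks. The second shows that the persistent coefficients are estimated at the faster rate $s/n$, up to logarithms, when the errors have short memory. Section \ref{app:cons} shows that $s/n$ cannot be improved in root mean square even if the support is known.

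\subsection{Sign Recovery}

Nobari and Gibberd \cite{ng} observe in simulations that whitening improves sign recovery, and leave the theory open. Proposition \ref{prop:neg} rules out a general guarantee for (\ref{eq:gls}) once the regressors are serially dependent. For $\hat\beta$ we have the following.

\begin{proposition}[Sign Recovery]\label{prop:sign}
Suppose that Assumption \ref{ass} holds, that the regressors are mutually independent, and that $n\ge CsL^5$. With probability at least $1-3/N$, every $\hat\beta_j$ lies in the closed interval between $0$ and $\beta_j$. If in addition (\ref{eq:median}) holds and
\[
\min_{j\in\Sp}|\beta_j|\ge C\sigma L^2/\sqrt n,
\]
then $\sign(\hat\beta)=\sign(\beta)$ with probability at least $1-3/N$.
\end{proposition}

In particular, with high probability no irrelevant regressor is selected, and this part needs no condition on the signal strength.

\section{Discussion}\label{sec:disc}

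Our results have two implications for regularized GLS.

First, the preservation of restricted eigenvalues found in \cite{ng} relies on the regressors sharing one autocorrelation structure. When their spectra differ, there may be no suitable rotation at all.

Second, under Assumption \ref{ass} this failure belongs to the method. A nearly linear-time procedure handles sparsity up to $n$ divided by a power of $\log(npK)$, without a model for any of the series. Some cross-sectional condition such as (\ref{eq:coh}) is to be expected, since ill-conditioned designs present computational barriers even without serial dependence \cite{zwj,kkmr}.

Several limitations remain. We do not claim that the power $L^5$ is sharp. The constants have not been optimized, and we make no claim about performance at moderate sample sizes. Gaussianity is used both for independence across frequencies and for the law of the ratios. The errors must be independent of the regressors, which excludes the feedback allowed in predictive regression \cite{ms}, and (\ref{eq:coh}) excludes cointegration among the regressors. Sign recovery is proved only for mutually independent regressors. Removing these restrictions is left for future work.

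\section{Appendix}

\subsection{Proof of Proposition \ref{prop:neg}}

We take $n$ large. Let $O_g$ be the $n\times2$ matrix with rows $\sqrt{2/n}\,(\cos\vartheta_gt,\sin\vartheta_gt)$. The frequencies $\pm\vartheta_g$ are $n$ equally spaced points on the circle, so $(O_1,\ldots,O_{n/2})$ is orthogonal. For $j$ in triple $g$, write
\[
X_j=n^{14}\sqrt{n/2}\,O_ga_j+E_j,\qquad a_j=(\alpha_{1j},\alpha'_{1j})^\top\sim\mathcal N(0,I_2).
\]
Since $\mathrm{Var}[\alpha_{tj}-\alpha_{1j}]\le2n^{-27}$, we have $\E\|E_j\|_2^2\le3n^2$. For $j\ne l$, the variable $\det(a_j,a_l)$ has density $\exp(-|x|)/2$. Hence, with probability $1-\mathcal{O}(1/n)$,
\[
\|E_j\|_2\le n^2,\qquad\|a_j\|_2^2\le n,\qquad|\det(a_j,a_l)|\ge n^{-2}
\]
for all $j$ and all $l\ne j$ in the same triple. We work on this event.

For a triple $g=\{j,l,m\}$, let $v^g$ have entries $\det(a_l,a_m)$, $\det(a_m,a_j)$ and $\det(a_j,a_l)$ at $j$, $l$ and $m$, and zeros elsewhere. Then $\sum_jv^g_ja_j=0$, so
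\begin{equation}
n^{-2}\le|v^g_j|\le n\quad(j\in g),\qquad\|Xv^g\|_2\le3n^3.\label{eq:vg}
\end{equation}
Let $X_0$ be the $n\times n$ matrix formed by the first two columns of each triple. Each matrix $(a_j,a_l)$ has smallest singular value at least $n^{-2}/\sqrt{2n}$. The smallest singular value of $X_0$ is therefore at least $n^{12}/2-n^{5/2}\ge n^{12}/4$.

For (a), let $j$ maximize $\|RX_j\|_2$, and let $g$ be its triple. Then
\[
0<\|R\|_2\le4n^{-12}\|RX_0\|_2\le4n^{-23/2}\|RX_j\|_2.
\]
By (\ref{eq:vg}), $\|RXv^g\|_2\le12n^{-13/2}|v^g_j|\,\|RX_j\|_2$, which proves (a).

For (b) and (c) we use the standard null space argument; see \cite{cdd}. Let $\lambda_{\max}$ be the largest weight, and let $g$ be any triple containing a weight of at least $n^{-4}\lambda_{\max}$. There is a vector $v'$, supported on the columns of $X_0$, with $Xv'=Xv^g$ and $\|v'\|_1\le12n^{-17/2}$. Label the triple so that $\lambda_m|v^g_m|$ is the smallest of its three weighted entries. Then
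\[
\lambda_j|v_j^g|+\lambda_l|v_l^g|-\lambda_m|v_m^g|\ge n^{-6}\lambda_{\max}>\lambda_{\max}\|v'\|_1.
\]
Suppose that $b_j$ and $b_l$ have the signs of $v^g_j$ and $v^g_l$. A small move from $b$ in the direction $v'-v^g$ leaves $Xb$ unchanged and strictly lowers the penalty. So $b$ is not a LASSO solution. The same holds with both signs reversed.

Consequently, if $(\beta_j,\beta_l)=\pm(\sign v^g_j,\sign v^g_l)$, then $\|b-\beta\|_\infty\ge1$ for every LASSO solution. Taking the triple that contains $\lambda_{\max}$ proves (b), and taking the first triple proves (c). Finally, $n^{-5/2}\le\|a_j\|_2\le n^{1/2}$ gives $n^{12}/2\le\|X_j\|_2\le n^{15}$, so the column norms are within a factor $n^4$ of one another. \qed

\subsection{Proofs of the Lemmas in Section \ref{sec:est}}

We first record some elementary bounds. Let $m=\lfloor n/B\rfloor$. Before scaling, the taper has $\ell_2$ norm at least $n^{-1/2}$, and its transform has modulus
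\[
\Big|\frac{\sin(m\omega/2)}{m\sin(\omega/2)}\Big|^B\le\Big(\frac{\pi}{m|\omega|}\Big)^B.
\]
Together with Parseval's identity, this gives
\begin{equation}
|W(\omega)|^2\le nN^{-12}\ \ (|\omega|\ge w),\qquad\int|W|^2\dw=1,\qquad\sum_\theta|W(\omega-\theta)|^2=n,\label{eq:taper}
\end{equation}
where the sum is over all Fourier frequencies. In particular $\mathcal W\le n$ and $1/2\le\int\mathcal W\dw\le1$. It follows that $F_{\theta,jj}\le2nK$. Since $f_\theta\ge1/K$, whenever $\|b\|_\infty\le K$ and $|\tau|\le2K$ we have
\begin{equation}
d_{\theta j}\le2nK^2,\qquad\tau^2d_{\theta j}\le N^4,\qquad0\le\log\frac{M_\theta(b)}{f_\theta}\le\log(1+8np^2K^4)\le4L.\label{eq:range}
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:rows}]
Write $x_t=\int\exp(i\omega t)\,dZ(\omega)$ for the spectral representation \cite{bd}. The tapered transform of $x$ at $\theta$ is $\int W(\omega-\theta)\,dZ(\omega)$. Split it as $x^\circ_\theta+x'_\theta$, where $x_\theta^\circ$ is the integral over $|\omega-\theta|<w$. Split the transform of $e$ as $e^\circ_\theta+e'_\theta$ in the same way.

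The arcs $|\omega-\theta|<w$ are disjoint and lie in $(0,\pi)$, so they meet none of their mirror images. The jointly Gaussian variables $x^\circ_\theta,e^\circ_\theta$, $\theta\in\I$, are therefore independent and circularly symmetric. Hence the variables
\[
\tx_\theta=x^\circ_\theta+\epsilon_0g_\theta,\qquad\ty_\theta=\tx_\theta^\top\beta+e^\circ_\theta+K^{-1/2}g'_\theta
\]
have the law (\ref{eq:ideal}). Condition on the two processes. By the chain rule, the Kullback--Leibler divergence of these variables from the actual rotated data is
\[
\sum_{\theta\in\I}\Big\{\epsilon_0^{-2}\|x'_\theta\|_2^2+K|\beta^\top x'_\theta+e'_\theta|^2+K\epsilon_0^2\|\beta\|_2^2\Big\}.
\]
By (\ref{eq:taper}), $\E|x'_{\theta j}|^2$ and $\E|e'_\theta|^2$ are at most $nKN^{-12}$. Also $\|\beta\|_2^2\le pK^2$. The expected divergence is thus at most $N^{-4}+2N^{-8}+N^{-3}$. The result follows from Pinsker's and Jensen's inequalities.
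\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
Drop the index $\theta$, and put $a_j=\tau_j^2d_j$ and $\ell_j=-2\tau_j\re\mu_j+\kappa a_j$. Expanding $\E|r-\tx^\top\tau|^2$ and using (\ref{eq:coh}) gives
\[
0<M(b+\tau)/M(b)\le1+\sum_j\ell_j.
\]
Let $\mathcal A=\{j:a_j\le1\}$ and $\ell=\sum_{j\in\mathcal A}\ell_j$. Applying the display to $\tau_{\mathcal A}$ shows that $\ell>-1$. For $j\notin\mathcal A$ we have $\ell_j\le2\sqrt{a_j}+\kappa a_j\le3\kappa a_j$. Therefore
\[
1+\sum_j\ell_j\le\exp(\ell)+3\kappa\sum_{j\notin\mathcal A}a_j
\le\exp(\ell)\Big(1+9\kappa\sum_{j\notin\mathcal A}a_j\Big)
\le\exp(\ell)\prod_{j\notin\mathcal A}(1+a_j)^{9\kappa}.
\]
Take logarithms, and use $a_j\le2\log(1+a_j)$ for $j\in\mathcal A$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:ratio}]
Drop the index $\theta$ and assume $\tau\ne0$. Put
\[
a=\tau^2d_j,\qquad m=\tau\mu_j,\qquad\nu^2=a-|m|^2,\qquad H=\log(1+a).
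\]
The variable $\tx_j-\mu_jr$ is independent of $r$. Hence $z=m+\nu\zeta$, where $\zeta$ is a ratio of independent $\mathcal{CN}(0,1)$ variables. The density of $\zeta$ is rotationally symmetric and radially decreasing, with $P[|\zeta|>x]=1/(1+x^2)$. Among discs of a given radius, the centred one has the largest probability. Consequently,
\begin{equation}
\frac{\nu^2}{\nu^2+x^2}\le P[|z|>x]\le\min\Big\{1,\frac{4a}{x^2}\Big\}.\label{eq:tail}
\end{equation}
The upper bound is trivial if $x<2|m|$, and otherwise $|z|>x$ forces $\nu|\zeta|>x/2$. Rotational symmetry also gives, for $l=1,2$ and every $x>0$,
\begin{equation}
\E\big[z^l\one\{|z-m|\le x\}\big]=m^lP[|z-m|\le x].\label{eq:mv}
\end{equation}

\emph{Bounding the phase.} Let $r'=r-\Delta_j\tx_j$. Since $\Delta_j$ is real, $\im\mu_j=\im\E[\tx_j\bar r']/M$, and so $(\im m)^2\le a\,\E|r'|^2/M$. On the other hand, $\nu^2=a\min_{u\in\mathbb C}\E|r-u\tx_j|^2/M$. For every $u\in\mathbb C$, (\ref{eq:coh}) gives
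\[
\E|r-u\tx_j|^2\ge f+\kappa^{-1}\sum_{l\ne j}\Delta_l^2F_{ll}\ge\kappa^{-2}\,\E|r'|^2.
\]
Thus $(\im m)^2\le\kappa^2\nu^2$, and
\begin{equation}
a=\re(m^2)+2(\im m)^2+\nu^2\le\re(m^2)+3\kappa^2\nu^2.\label{eq:phase}
\end{equation}

\emph{Bounding $\E\chi$ below.} Suppose first that $|m|\le1$ and $\nu\le1$. Pointwise,
\[
\chi(z)\ge\re(z^2)\one\{|z-m|\le1\}-\one\{|z-m|>1\}+(12\kappa^2-4)\one\{|z|>1\},
\]
because $|z|\le2$ when $|z-m|\le1$. By (\ref{eq:tail})--(\ref{eq:phase}),
\[
\E\chi(z)\ge\re(m^2)+(12\kappa^2-6)\frac{\nu^2}{1+\nu^2}\ge\re(m^2)+3\kappa^2\nu^2\ge a\ge H.
\]
Suppose next that $x=\max\{|m|,\nu\}>1$. Then $P[|z|\ge x]\ge1/2$, by symmetry if $x=|m|$ and by (\ref{eq:tail}) if $x=\nu$. By (\ref{eq:range}), $1+\log x\le3L$. Since $\chi\ge-1$ everywhere,
\[
\E\chi(z)\ge6(1+\log x)-\tfrac12\ge\log(1+2x^2)\ge H.
\]

\emph{Bounding $\E\psi$, and $\E\chi$ above.} If $a\le1/4$, the disc $|z-m|\le1/2$ lies in the unit disc, and its complement has probability at most $4\nu^2$. Then (\ref{eq:mv}) gives
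\[
\big|\E\psi(z)-\re m\,\one\{a\le1\}\big|\le8\min\{a,1\},\qquad\E\big[\re(z^2)\one\{|z|\le1\}\big]\le4\min\{a,1\}.
\]
Both bounds are trivial if $a>1/4$. Integrating (\ref{eq:tail}) gives
\begin{equation}
\E\big[(1+\log|z|)\one\{|z|>1\}\big]\le CH.\label{eq:outer}
\end{equation}
Since $\min\{a,1\}\le3H/2$, we have shown that $H\le\E\chi\le CH$ and $|-2\E\psi-V_j(\tau)|\le24H$. Therefore
\[
V_j(\tau)+12\kappa H\le\E U(z)\le V_j(\tau)+CH.
\]
The stated upper bound follows from $H\le a$ and $V_j(\tau)\le-2\re m+2a$.

\emph{Bounding the second moment.} Clearly $|U|\le CL$. By (\ref{eq:outer}), the region $|z|>1$ contributes at most $CLH$ to $\E U^2$. On $|z|\le1$ we have $U^2\le C|z|^2$. By (\ref{eq:tail}),
\[
\E\min\{1,|z|^2\}\le C\min\{a,1\}\log(2+1/a).
\]
This is at most $CLH$ if $a\ge n^{-2}$, and at most $C/n$ otherwise.
\end{proof}

\subsection{Proof of Proposition \ref{prop:main}}\label{app:main}

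No two kept points lie in adjacent cells, so the elements of $\I_1$ are more than $2w$ apart. By Lemma \ref{lem:rows} we may work under (\ref{eq:ideal}), at a cost of $1/N$ in probability. All iterates lie in the lattice $\mathcal G=(\epsilon_0\mathbb Z\cap[-K,K])^p$. For $k\le T+1$, define
\[
\Phi_k(b)=\sum_{\theta\in\I_k}\log\frac{M_\theta(b)}{f_\theta},\qquad\Psi_k(b)=\Phi_k(b)+\frac{\lambda}{\rho_k}\|b\|_0.
\]
The sets $\I_k$ decrease and the $\rho_k$ increase, so $\Psi_{k+1}\le\Psi_k$ pointwise.

\subsubsection*{\emph{Bounding $Q_j$}}

In round $k$, evaluate all quantities at $b=b^k$, and put
\[
V_j=\sum_{\theta\in\I_k}V_{\theta j},\qquad H_j=\sum_{\theta\in\I_k}H_{\theta j},\qquad
m_j=\sum_{\theta\in\I_k}\re\mu_{\theta j},\qquad I_j=\sum_{\theta\in\I_k}d_{\theta j}.
\]
Condition on $\I_1$, on the earlier batches, and on the data in those batches. Then $b$ and $\I_k$ are fixed, and $Q_j(\tau)$ is a sum of independent terms $\one\{\theta\in\mathcal B_k\}U(\tau\tx_{\theta j}/r_\theta)$, $\theta\in\I_k$. By Lemma \ref{lem:ratio}, these are bounded by $CL$ and have total variance at most $CL\rho_kH_j(\tau)+C$. Bernstein's inequality gives
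\[
|Q_j(\tau)-\E Q_j(\tau)|\le C\sqrt{L^2\rho_kH_j(\tau)+L}+CL^2\le\rho_kH_j(\tau)+\lambda_0
\]
with probability at least $1-2N^{-3}$, for a large enough $C_0$. This fixes $C_0$.

We have $T\le CL^2$ and $|\mathcal T|\le CL$, so there are at most $CpL^3\le N$ triples $(k,j,\tau)$. Hence, with probability at least $1-1/N$, in every round and for every admissible $\tau\ne0$,
\begin{equation}
V_j(\tau)+9\kappa H_j(\tau)\le\frac{Q_j(\tau)+\lambda_0}{\rho_k}\le-2\tau m_j+C_1\tau^2I_j+\frac{2\lambda_0}{\rho_k}.\label{eq:good}
\end{equation}
Here $C_1\ge1$ comes from Lemma \ref{lem:ratio} and does not depend on $\eta$ or $c_0$. We now choose $\eta\in(0,1/4]$ such that $2\kappa^2\eta^2+C_1\kappa\eta\le1/2$, and set
\[
C_2=\kappa/\eta+C_1,\qquad c_0=\eta/(16\kappa C_2).
\]
We work on the event (\ref{eq:good}).

\subsubsection*{\emph{One round}}

Put $\Lambda=\lambda/\rho_k\ge1$, so that $2\lambda_0/\rho_k=c_0\Lambda/2$. Let $\tau$ be any vector of admissible steps. Apply, in order, Lemma \ref{lem:sep}, the left side of (\ref{eq:good}), the minimality of $\hat\tau$ in (\ref{eq:obj}), and the right side of (\ref{eq:good}). This gives
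\begin{equation}
\Psi_k(b^{k+1})-\Psi_k(b)\le\sum_j(-2\tau_jm_j+C_1\tau_j^2I_j)+\frac{c_0\Lambda}{2}\|\tau\|_0+\Lambda\big(\|b+\tau\|_0-\|b\|_0\big).\label{eq:basic}
\end{equation}

We construct a suitable $\tau$. Let $\Delta=\beta-b$, $\gamma_\theta=\Delta^\top F_\theta\Delta/M_\theta(b)$ and $G=\sum_{\theta\in\I_k}\gamma_\theta$. For real $u$ we have $\sum_ju_j\mu_{\theta j}=u^\top F_\theta\Delta/M_\theta(b)$. By (\ref{eq:coh}) and the Cauchy--Schwarz inequality,
\begin{equation}
\sum_j\Delta_jm_j=G,\qquad\sum_j\Delta_j^2I_j\le\kappa G,\qquad
2\Big|\sum_ju_jm_j\Big|\le\eta G+\frac\kappa\eta\sum_ju_j^2I_j.\label{eq:three}
\end{equation}
Divide the false positives $\supp(b)\setminus\Sp$ into the set $\mathcal D$ on which $\Delta_j^2I_j\le\Lambda/(4C_2)$, and the remainder $\mathcal K$. By (\ref{eq:three}),
\begin{equation}
c_0\Lambda|\mathcal K|\le4c_0C_2\kappa G=\eta G/4.\label{eq:K}
\end{equation}
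For $j\in\mathcal D$, take $\tau_j=\Delta_j=-b_j$. For every other $j$, take $\tau_j\in\mathcal T\cup\{0\}$ between $0$ and $\eta\Delta_j$ with
\begin{equation}
|\tau_j-\eta\Delta_j|\le\eta^2|\Delta_j|+\epsilon_0.\label{eq:round}
\end{equation}
Such a step exists by the definition of $\mathcal T$. It is admissible because $b_j+\tau_j$ lies between $b_j$ and $\beta_j$.

Apply (\ref{eq:three}) with $u=\tau-\eta\Delta$. By (\ref{eq:range}), the rounding term $(2\kappa/\eta)\epsilon_0^2\sum_jI_j$ is at most one. Thus
\begin{align*}
\sum_j(-2\tau_jm_j+C_1\tau_j^2I_j)
&\le-\eta G+(2\kappa^2\eta^3+C_1\kappa\eta^2)G+C_2\sum_{j\in\mathcal D}\Delta_j^2I_j+1\\
&\le-\frac{\eta G}2+\frac{\Lambda|\mathcal D|}4+1.
\end{align*}
Both $\|\tau\|_0$ and $\|b\|_0$ are at most $s+|\mathcal K|+|\mathcal D|$, and $\|b+\tau\|_0-\|b\|_0\le s-|\mathcal D|$. Substituting in (\ref{eq:basic}) and using (\ref{eq:K}), we obtain
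\[
\Psi_k(b^{k+1})-\Psi_k(b)\le-\frac{\eta G}4-\frac{c_0\Lambda}2\|b\|_0+3\Lambda s.
\]
For $x\ge0$ we have $\log(1+x)\le\{1+\log(1+x)\}\,x/(1+x)$. With (\ref{eq:range}), this gives $\Phi_k(b)\le5LG$. Since $2\delta\le\min\{\eta/(20L),c_0/2\}$, we conclude that
\begin{equation}
\Psi_k(b^{k+1})\le(1-2\delta)\Psi_k(b^k)+3s\lambda/\rho_k.\label{eq:contract}
\end{equation}

\subsubsection*{\emph{All rounds}}

Let $A_k=\rho_k\Psi_k(b^k)$. Since $\rho_1\le\delta/(2n)$ and $\Psi_1(0)\le4nL$, we have $A_1\le1$. Since $\rho_{k+1}=\rho_k/(1-\delta)$ and $\Psi_{k+1}\le\Psi_k$, (\ref{eq:contract}) gives
\[
A_{k+1}\le(1-\delta)A_k+6s\lambda.
\]
Hence $A_k\le1+6s\lambda/\delta$ for all $k$. As $\rho_T$ and $\rho_{T+1}$ are at least $\delta/2$,
\begin{equation}
\Phi_T(b^T)\le CsL^4,\qquad\Phi_{T+1}(\hat\beta)\le CsL^4,\qquad\|\hat\beta\|_0\le CsL.\label{eq:final}
\end{equation}

\subsubsection*{\emph{From unused frequencies to all frequencies}}

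The set $\I_{T+1}$ depends only on the random choices made in selecting frequencies and batches. Since $\sum_{k\le T}\rho_k\le1/2$, each $\theta\in\Theta$ belongs to it with probability at least $1/(8J)$. The contributions of the even cells are independent, and so are those of the odd cells.

If $S$ is a sum of independent $[0,1]$-valued variables, then $\E\exp(-S)\le\exp(-\E S/2)$. So $\E S\le2(S+x)$ with probability at least $1-\exp(-x)$. Fix a function $\varphi:\Theta\to[0,1]$, and apply this to the parity class carrying at least half of $\sum_\Theta\varphi$. With probability at least $1-\exp(-x)$,
\begin{equation}
\sum_{\theta\in\Theta}\varphi(\theta)\le32J\Big(\sum_{\theta\in\I_{T+1}}\varphi(\theta)+x\Big).\label{eq:transfer}
\end{equation}
For each $b\in\mathcal G$, use (\ref{eq:transfer}) with $\varphi(\theta)=(4L)^{-1}\log\{M_\theta(b)/f_\theta\}$ and $x=(5\|b\|_0+2)L$. There are at most $N^{4l}$ vectors in $\mathcal G$ with $\|b\|_0=l$. All these bounds therefore hold together with probability at least $1-2N^{-2}$. Since $J\le CL$, (\ref{eq:final}) then gives
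\[
\sum_{\theta\in\Theta}\log\frac{M_\theta(\hat\beta)}{f_\theta}\le CL(sL^4+sL^3)\le CsL^5.
\]
The summand is even in $\theta$ and at most $4L$, and only $\mathcal O(L)$ Fourier frequencies lie outside $\Theta\cup-\Theta$. The same bound thus holds for the sum over all Fourier frequencies.

\subsubsection*{\emph{Combined bound}}

Put $g(\omega)=(\hat\beta-\beta)^\top F(\omega)(\hat\beta-\beta)$. If $|\omega-\theta|<w$, then $f_\theta\le f^*(\omega)$. Since $\int\mathcal W\dw\le1$, Jensen's inequality gives
\[
\log\frac{M_\theta(\hat\beta)}{f_\theta}
\ge\log\Big(1+\int\mathcal W(\omega-\theta)\frac{g(\omega)}{f^*(\omega)}\dw\Big)
\ge\int\mathcal W(\omega-\theta)\log\Big(1+\frac{g(\omega)}{f^*(\omega)}\Big)\dw.
\]
By (\ref{eq:taper}), $\sum_\theta\mathcal W(\omega-\theta)\ge n/2$ for every $\omega$. Summing over $\theta$ yields $n\mathcal E(\hat\beta)/2\le CsL^5$. The total failure probability is at most $2/N+2/N^2\le3/N$.

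The taper and the rotated data take $\mathcal O(np\log n)$ operations by the fast Fourier transform. The rounds take $\mathcal O(p|\mathcal T|(|\I_1|+T))$ operations. This is at most $Cnp$, because $|\I_1|\le Cn/L$ and $n\ge L^5$. \qed

\subsection{Proofs for Section \ref{sec:cons}}\label{app:cons}

\begin{proof}[Proof of Corollary \ref{cor:l2}]
Let $\Delta=\beta-\hat\beta$. By (\ref{eq:coh}) and (\ref{eq:median}),
\[
\mathcal E(\hat\beta)\ge\tfrac12\log\big\{1+\|\Delta\|_2^2/(\kappa\sigma^2)\big\}.
\]
The bound in Proposition \ref{prop:main} is at most one under the sample size condition, and the first claim follows.

In the autoregressive case, $F=D\Sigma D^*$ with $D(\omega)$ diagonal, so (\ref{eq:coh}) holds. Each autoregressive polynomial is a product of at most $q$ factors $1-\alpha\exp(-i\omega)$ with $|\alpha|<1$. Each factor has modulus at most $2$, so $F_{jj}\ge4^{-q}$.

A factor has modulus at least $\sin(\pi/4q)\ge1/(2q)$ when $\omega$ is at distance at least $\pi/(4q)$ from $\arg\alpha$. At least half of the circle is at distance at least $\pi/(2q)$ from the arguments of all the inverse roots of the error polynomial. The sample size condition, with a constant depending on $q$, ensures $2w\le\pi/(4q)$. On that half we then have $f^*\le\{(2q)^{2q}+1\}\sigma_u^2$, which verifies (\ref{eq:median}).
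\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mixed}]
The differenced series are stationary, have variances at most $2$, and satisfy (\ref{eq:model}) and (\ref{eq:coh}). Uniformly in $\phi\in[0,1]$, the differenced series with coefficient $\phi$ has spectral density
\[
\frac{|1-\exp(i\omega)|^2}{|1-\phi\exp(i\omega)|^2}\asymp\frac{\omega^2}{(1-\phi)^2+\omega^2}.
\]
The right side increases in $|\omega|$, and grows by a factor of at most $9$ when $|\omega|$ is tripled. It is at least $c/n^2$ for $|\omega|\ge w$. Hence $f^*\le Cf$ there, and with $\Delta=\beta-\hat\beta$,
\[
\frac{\Delta^\top F(\omega)\Delta}{f^*(\omega)}\ge c\sum_j\Delta_j^2\,\frac{(1-\phi_0)^2+\omega^2}{(1-\phi_j)^2+\omega^2},\qquad|\omega|\ge w.
\]
Integrating over $|\omega|\ge\pi/2$ and applying Proposition \ref{prop:main} gives $\log(1+c\|\Delta\|_2^2)\le C\epsilon_n$. This proves the first claim.

If $\phi_0\le1/2$, integrate instead over $\epsilon_n\le|\omega|\le2\epsilon_n$, noting that $\epsilon_n\ge w$. This gives $\epsilon_n\log(1+c\|\Delta_{\mathcal P}\|_2^2/\epsilon_n^2)\le C\epsilon_n$, which proves the second.
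\end{proof}

To see that the rate $s/n$ cannot be improved, take a known support consisting of $s$ independent standard random walks started at zero. Take standard white-noise errors, and the prior $\mathcal N(0,sn^{-2}I_s)$ on the coefficients. The $l$th largest eigenvalue of the random walk covariance matrix is at most $3n^2/l^2$. The Gaussian entropy bound gives
\[
I(\beta;y\mid X)\le\tfrac12\sum_{l\ge1}\log(1+3s^2/l^2)\le Cs.
\]
By the Gaussian rate-distortion formula, the Bayes mean squared error is at least
\[
(s^2/n^2)\exp\{-2I(\beta;y\mid X)/s\}\ge cs^2/n^2.
\]

\begin{proof}[Proof of Proposition \ref{prop:sign}]
We work on the event (\ref{eq:good}), on which (\ref{eq:final}) holds. Now $F_\theta$ is diagonal, so $\mu_{\theta j}=\Delta_jd_{\theta j}$ in every round. If $\tau\Delta_j\le0$, then $V_j(\tau)\ge0$. If $|\tau|\ge|\Delta_j|$, then $|V_j(\tau)|\le3H_j(\tau)$. Hence every admissible $\tau\ne0$ that is not strictly between $0$ and $\Delta_j$ satisfies
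\begin{equation}
Q_j(\tau)+\lambda_0\ge6\rho_kH_j(\tau)\ge0.\label{eq:wrong}
\end{equation}
Such a step can beat $\tau=0$ in (\ref{eq:obj}) only if it equals $-b_j$. In each round a coordinate therefore stays where it is, moves towards $\beta_j$ without passing it, or is reset to zero. The first claim follows by induction.

For the second claim we examine round $T$. If $f^*(\omega)\le\sigma^2\underline F$, the Fourier frequency $\theta$ nearest to $\omega$ has $f_\theta\le\sigma^2\underline F$. By (\ref{eq:median}) and symmetry, at least $n/5$ elements of $\Theta$ have this property. Apply (\ref{eq:transfer}) to their indicator, with $x=2L$. With probability at least $1-N^{-2}$, at least $cn/L$ of them belong to $\I_{T+1}\subseteq\I_T$.

By (\ref{eq:final}) and the sample size condition, at most half of these have $M_\theta(b^T)>3f_\theta$. Since $F_{\theta,jj}\ge\underline F/2$, the others have $d_{\theta j}\ge1/(6\sigma^2)$ for every $j$. As $\rho_T=\delta/2$, it follows that
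\begin{equation}
\rho_TI_j\ge\frac{cn}{L^2\sigma^2},\qquad\rho_TH_j(\tau)\ge\frac{cn}{L^2}\min\Big\{1,\frac{\tau^2}{\sigma^2}\Big\}.\label{eq:info}
\end{equation}

Let $j\in\Sp$ and $b=b^T$. By (\ref{eq:wrong}), the step $-b_j$ has objective (\ref{eq:obj}) at least $6\rho_TH_j(-b_j)\ge0$. This is also true if $b_j=0$. There are two cases.

If $|b_j|\ge|\beta_j|/2$, then (\ref{eq:info}) and the lower bound on $|\beta_j|$ show that this objective exceeds $\lambda$. The step $\tau=0$ has objective $\lambda$, and so does better.

Otherwise $|\Delta_j|\ge|\beta_j|/2$. Since $\sigma\ge1/K$, the step in (\ref{eq:round}) has $|\tau_j|\ge\eta|\Delta_j|/2$. By (\ref{eq:good}), its objective is at most $-\rho_T\eta\Delta_j^2I_j/2+2\lambda$, which is negative by (\ref{eq:info}).

In neither case is the step $-b_j$ chosen. Thus $\hat\beta_j\ne0$, and the first claim gives $\sign(\hat\beta)=\sign(\beta)$.
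\end{proof}

\end{document}
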